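# Moderate Deviations in Channel Coding Without a Known Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a single, infinitely long code from which the receiver must recover the first $n(\mathrm C-\epsilon_n)$ nats of the message after $n$ channel uses, for every $n$. The channel is discrete and memoryless, has positive dispersion, and is used without feedback. For regularly varying $\epsilon_n\to0$ with $n\epsilon_n^3\to\infty$, we prove that the best average error probability that can be guaranteed for all large $n$ is $\exp\{-\Theta(n\epsilon_n^3)\}$, whereas block codes attain $\exp\{-\Theta(n\epsilon_n^2)\}$. We also prove that the backoff needed to make only finitely many errors almost surely has order $n^{2/3}(\log n)^{1/3}$ nats, so it does not follow a law of the iterated logarithm. Our constants do not match in general. For linear codes on erasure channels we determine them exactly.

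## I. INTRODUCTION

The refined asymptotics of channel coding concern codes designed for one block length. Consider a discrete memoryless channel $W$ with capacity $\mathrm C$ and dispersion $\sigma^2(W)>0$. At a fixed error probability below $1/2$, the best rate falls short of capacity by an amount of order $n^{-1/2}$ [2], [3]. Altuğ and Wagner [1] and Polyanskiy and Verdú [4] showed that at rate $\mathrm C-\epsilon_n$, where $\epsilon_n\to0$ and $n\epsilon_n^2\to\infty$, the best error probability is

$$\exp\left\{-(1+o(1))\frac{n\epsilon_n^2}{2\sigma^2(W)}\right\}.\tag{1}$$

Higher-order terms are studied in [5].

In [1], this result is explained through an analogy with sums of independent and identically distributed (i.i.d.) random variables. Error exponents correspond to Cramér's theorem, Strassen's result to the central limit theorem, and (1) to moderate deviations. A classical theorem missing from this list is the *law of the iterated logarithm*, which is the standard application of moderate deviations. That law follows one sample path through all values of $n$, so a coding counterpart must follow one transmission through all values of $n$. We therefore ask: can the codes that attain (1) be the truncations of a single code, and if not, what replaces (1)?

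The question also has a direct operational meaning. The transmitter holds an unlimited message and does not know when the link will be cut. Whenever it is cut, the receiver should have a prefix of the message that is as long as possible.

We show that for every channel with positive dispersion, and under a mild regularity condition on $\epsilon_n$, the speed $n\epsilon_n^2$ in (1) drops to $n\epsilon_n^3$. The critical gap to capacity is then $n^{-1/3}$ instead of $n^{-1/2}$. The almost sure backoff has order $n^{2/3}(\log n)^{1/3}$ instead of $\sqrt{n\log\log n}$.

The closest earlier work concerns *streaming*, in which the message is revealed to the encoder gradually and each part is decoded after a fixed delay. Random tree codes are the classical tool in that setting [6], and our direct part uses them. Converses were given by Pinsker [7] and Sahai [8]. Lee, Tan and Khisti [9], [10] treated the moderate deviations regime and found the exact constant for output-symmetric channels over a range of scalings. These converses rest on the causality of the encoder: outputs produced before a message symbol arrives say nothing about it. Our encoder knows the whole message from the start and may begin to describe any part of it arbitrarily early, so those arguments do not apply. Our main contribution is a converse that requires neither causality nor symmetry.

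Links that fail at an unknown time were studied by Varshney, Mitter and Goyal [11], who optimize a sequence of block lengths against a given lifetime distribution. We are not aware of earlier work that determines the backoff for arbitrary codes that must work at every length.

Section II contains the definitions and the statements. Section III contains the proofs, with some steps deferred to the appendices.

**Notation:** Logarithms are natural. The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $\mathcal P(\mathcal Y|\mathcal X)$ is the set of channels between them. The capacity of a channel $V$ is $\mathrm C(V)$, and $\mathrm C:=\mathrm C(W)$. We write $V\ll W$ if $V(y|x)=0$ whenever $W(y|x)=0$. Sequences are set in boldface, with $\mathbf Y^n=(Y_1,\dots,Y_n)$ and $\mathbf Y_S=(Y_t)_{t\in S}$.

## II. DEFINITIONS, STATEMENT OF THE MAIN RESULTS AND THE AUXILIARY RESULTS

### A. Definitions

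The dispersion $\sigma^2(W)$ is the minimum, over capacity-achieving input distributions $P$, of the variance under $P\times W$ of

$$i(x,y):=\log\frac{W(y|x)}{\sum_zP(z)W(y|z)}.$$

If $\sigma^2(W)>0$, then $\mathrm C>0$.

The message $\mathbf U=(U_1,U_2,\dots)$ consists of i.i.d. digits, uniform on an alphabet of fixed size $q\ge2$. An *open-ended code* consists of a measurable encoder, which maps $\mathbf U$ to an infinite input sequence $(X_1,X_2,\dots)$, and decoders $\varphi_n$ that estimate $\mathbf U^{k_n}$ from $\mathbf Y^n$. There is no feedback. The rate, the error event and the average error probability at time $n$ are

$$R_n:=\frac{k_n\log q}{n},\qquad \mathcal E_n:=\{\varphi_n(\mathbf Y^n)\ne\mathbf U^{k_n}\},\qquad \bar e_n:=\Pr(\mathcal E_n).$$

The code has *gap* $\{\epsilon_n\}$ if $R_n\ge\mathrm C-\epsilon_n$ for all sufficiently large $n$. We call $b_n:=n\epsilon_n$ the *backoff*.

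A positive sequence $\{\epsilon_n\}$ is *admissible with index $\tau$* if

$$\begin{aligned}&\text{(i) }\epsilon_n\to0,\\&\text{(ii) }n\epsilon_n^3\to\infty,\\&\text{(iii) }\epsilon_{\lfloor\lambda n\rfloor}/\epsilon_n\to\lambda^{-\tau}\text{ for every }\lambda>0.\end{aligned}\tag{2}$$

Condition (iii) is regular variation, and (i) and (ii) force $0\le\tau\le1/3$. The basic example is $\epsilon_n=n^{-\tau}$ with $0<\tau<1/3$.

For $V\ll W$, let

$$\chi^2(V):=\max_x\sum_{y:W(y|x)>0}\frac{(V(y|x)-W(y|x))^2}{W(y|x)}.$$

Our bounds involve the two constants

$$\kappa_1(W):=\frac{2}{27\,\sigma^2(W)\,\mathrm C},\qquad\kappa_2(W):=\inf_{V\ll W:\ \mathrm C(V)<\mathrm C}\ \frac{\chi^2(V)}{6\,(\mathrm C-\mathrm C(V))^3}.\tag{3}$$

Both are finite when $\sigma^2(W)>0$ (cf. Lemma 2.2).

### B. Statement of the Main Results

*Theorem 2.1:* Let $\sigma^2(W)>0$ and let $\{\epsilon_n\}$ be admissible with index $\tau$. Some open-ended code with gap $\{\epsilon_n\}$ satisfies

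$$\limsup_{n\to\infty}\frac1{n\epsilon_n^3}\log\bar e_n\le-(1-\tau)^2\kappa_1(W).\tag{4}$$

*Theorem 2.2:* Let $\sigma^2(W)>0$ and let $\{\epsilon_n\}$ be admissible with index $\tau$. Every open-ended code with gap $\{\epsilon_n\}$ satisfies

$$\limsup_{n\to\infty}\frac1{n\epsilon_n^3}\log\bar e_n\ge-(1-\tau)^2\kappa_2(W)>-\infty.\tag{5}$$

No regularity is needed to locate the critical gap.

*Corollary 2.1:* Let $\sigma^2(W)>0$. If $n^{1/3}\epsilon_n\to\infty$, then some open-ended code with gap $\{\epsilon_n\}$ has $\bar e_n\to0$. If $n^{1/3}\epsilon_n$ is bounded, then none does.

The next result takes the place of the law of the iterated logarithm.

*Theorem 2.3:* Let $\sigma^2(W)>0$, $a>0$, and $\epsilon_n=a\,((\log n)/n)^{1/3}$ for $n\ge2$.

1) If $a^3\kappa_1(W)>3/4$, then some open-ended code with gap $\{\epsilon_n\}$ makes only finitely many errors, almost surely.
2) If $a^3\kappa_2(W)<3/4$, then every open-ended code with gap $\{\epsilon_n\}$ makes infinitely many errors with positive probability.

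Each constant in (3) is sharp in a natural case. Consider the $q$-ary erasure channel with erasure probability $p\in(0,1)$. Here $\mathrm C=(1-p)\log q$ and $\sigma^2(W)=p(1-p)\log^2q$. The channel $V$ that always erases has $\mathrm C(V)=0$ and

$$\chi^2(V)=\frac{1-p}{p}=\frac{\mathrm C^2}{\sigma^2(W)},\qquad\text{so that}\qquad\kappa_2(W)\le\tfrac94\kappa_1(W).\tag{6}$$

When $q$ is a prime power, call a code *linear* if the message digits lie in $\mathbb F_q$ and each $X_t$ is an $\mathbb F_q$-linear form in finitely many of them.

*Theorem 2.4:* Let $W$ be the $q$-ary erasure channel with $0<p<1$.

1) Let $q$ be a prime power. Within the class of linear codes, Theorems 2.1–2.3 hold with $\kappa_2(W)$ replaced by $\kappa_1(W)$. In particular, for linear codes the critical value of $a$ in Theorem 2.3 is exactly $\frac32(3\sigma^2(W)\mathrm C)^{1/3}$.
2) For every $\gamma\in(0,1/2)$ there is an $r_0$ with the following property. If $q=2^r$ with $r\ge r_0$, and $\{\epsilon_n\}$ is admissible with index $\tau<1/3$, then Theorem 2.1 holds with $\kappa_1(W)$ replaced by $\frac94(1-2\gamma)\kappa_1(W)$.

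*Remark 2.1:* By (6) and item 2), the constant in Theorem 2.2 is asymptotically exact for erasure channels with long packets when $\tau<1/3$. For a fixed channel and unrestricted codes, we do not determine the exact constant. ◇

*Remark 2.2:* The third power has a simple explanation. Part of the backoff, say $\theta b_n$, is capacity that has been lost for good. It provides a safety margin of about $\theta(1-\tau)\epsilon_n$ per channel use. The remaining $(1-\theta)b_n$ is information about digits that are not yet due. It lets the code average the noise over about $(1-\theta)b_n/\mathrm C$ channel uses. Substituting this margin and this length into (1), and maximizing $\theta^2(1-\theta)$, gives (4).

The difficulty in the converse is that a code could spread its advance information thinly over a much longer period. We must show that doing so gains at most a constant factor. ◇

*Remark 2.3:* The absence of feedback matters. On the erasure channel with feedback, repeating each digit until it is received delivers a binomial number of digits by time $n$. By the classical law of the iterated logarithm, a backoff of $(1+\gamma)\sqrt{2\sigma^2(W)n\log\log n}$ then gives finitely many errors almost surely, for any $\gamma>0$. The noiseless channel shows that the assumption $\sigma^2(W)>0$ cannot be dropped either. ◇

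### C. Auxiliary Results

*Lemma 2.1:* Let $\{\epsilon_n\}$ be admissible with index $\tau$.

1) The convergence in item (iii) of (2) is uniform on compact subsets of $(0,\infty)$.
2) $(1-\tau)\sum_{t\le n}\epsilon_t=(1+o(1))b_n$.
3) $\sum_{t=j}^n\epsilon_t\ge(1-o(1))(n-j+1)\epsilon_n$, uniformly in $1\le j\le n$.

*Lemma 2.2:* If $\sigma^2(W)>0$, then some $V\ll W$ has $\mathrm C(V)<\mathrm C$.

Both lemmas are standard. Short proofs appear in Appendix A.

## III. PROOF OF THE RESULTS

We write $\sigma^2$, $\kappa_1$ and $\kappa_2$ without the argument $W$. Finitely many terms of $\{\epsilon_n\}$ do not affect the statements, so we assume $0<\epsilon_n<\mathrm C$ for all $n$. Truncating the output of a decoder creates no new errors, so we may also take

$$k_n=\lceil n(\mathrm C-\epsilon_n)/\log q\rceil.$$

### A. Proof of Theorem 2.1

Let $P$ attain the minimum in the definition of $\sigma^2$. Put

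$$\mu_t:=\tfrac23(1-\tau)\epsilon_t,\qquad m_t:=\Big\lfloor\frac1{\log q}\sum_{v\le t}(\mathrm C-\mu_v)\Big\rfloor,\qquad\eta_n:=n\epsilon_n^{5/2}.$$

Then $n\epsilon_n^3=o(\eta_n)$ and $\eta_n=o(n\epsilon_n^2)$, and $\eta_n\ge n^{1/6}$ for large $n$. By Lemma 2.1, $m_t\log q=t\mathrm C-(\frac23+o(1))b_t$. Hence, if $s$ is the least $t$ with $m_t\ge k_n$, then

$$\ell:=n-s+1=(1+o(1))\frac{b_n}{3\mathrm C}.\tag{7}$$

We use a random tree code $X_t=F_t(\mathbf U^{m_t})$, in which all values of all the functions $F_t$ are i.i.d. with law $P$. At time $n$, a word $\mathbf u$ of length $m_n$ *passes* if

$$\sum_{t=j}^ni(F_t(\mathbf u^{m_t}),Y_t)\ge(m_n-m_{j-1})\log q+\eta_n\quad\text{for all }1\le j\le s.\tag{8}$$

The decoder outputs the first $k_n$ digits of a passing word, if there is one.

Consider a word whose first $k_n$ digits are not all correct. Its first wrong digit lies in $(m_{j-1},m_j]$ for some $j\le s$. For each $j$ there are at most $q^{m_n-m_{j-1}}$ such words. From time $j$ on, the code symbols of such a word are independent of the outputs, so the exponential of the left side of (8) has mean one. By Markov's inequality, the probability that any of these words passes is at most $ne^{-\eta_n}$.

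Now consider the transmitted word. The variables $i_t:=i(X_t,Y_t)$ are i.i.d. and bounded, with mean $\mathrm C$ and variance $\sigma^2$. Since $\eta_n=o(\ell\mu_n)$, item 3) of Lemma 2.1 provides a $\mu'=(1-o(1))\mu_n$, not depending on $j$, such that a violation of (8) at $j$ implies the event

$$\mathcal A_j:=\Big\{\sum_{t=j}^n(i_t-\mathrm C+\mu')\le0\Big\}.$$

With $\lambda:=\mu'/\sigma^2$, Taylor's theorem gives

$$\zeta:=-\log\mathrm E\,e^{-\lambda(i_1-\mathrm C+\mu')}=(1+o(1))\frac{\mu_n^2}{2\sigma^2}.\tag{9}$$

As $j$ decreases, $\prod_{t=j}^ne^{\zeta-\lambda(i_t-\mathrm C+\mu')}$ is a nonnegative martingale with mean one. The maximal inequality yields

$$\Pr\Big(\bigcup_{j\le v}\mathcal A_j\Big)\le e^{-\zeta(n-v+1)}\quad\text{for every }v\le n.\tag{10}$$

It remains to find one realization of $F=\{F_t\}$ that is good for all large $n$. Let $\xi_n$ be the conditional probability of $\bigcup_{n/2<j\le s}\mathcal A_j$ given $F$. By (10), $\mathrm E\xi_n\le e^{-\zeta\ell}$. Moreover, $\xi_n$ is an average over words of a $[0,1]$-valued function of their code symbols after time $n/2$. Two words that differ within their first $m_{\lfloor n/2\rfloor}$ digits contribute independent terms, so $\mathrm{Var}\,\xi_n\le q^{-m_{\lfloor n/2\rfloor}}$. Using (10) again for $j\le n/2$, we obtain for large $n$

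$$\mathrm E\big(\bar e_n(F)-e^{-\zeta\ell}\big)^+\le ne^{-\eta_n}+e^{-\zeta n/2}+q^{-m_{\lfloor n/2\rfloor}/2}\le2ne^{-\eta_n}.$$

Since $\sum_nne^{-\eta_n/2}<\infty$, Markov's inequality and the Borel–Cantelli lemma show that almost every $F$ satisfies

$$\bar e_n(F)\le e^{-\zeta\ell}+e^{-\eta_n/2}$$

for all large $n$. By (7) and (9), $\zeta\ell=(1+o(1))(1-\tau)^2\kappa_1n\epsilon_n^3$, and (4) follows.

### B. Proof of Theorem 2.2

We may assume that $\bar e_n\to0$, since otherwise the left side of (5) is zero. The argument has three steps. We first split the backoff as in Remark 2.2. We then show that a slight degradation of the last $O(b_n)$ channel uses causes errors with probability bounded away from zero. Finally, we return to the true channel by a change of measure.

Let $M_n:=\mathbf U^{k_n}$. For a set $\mathcal U$ of messages with positive probability, a subscript $\mathcal U$ indicates conditioning on $\mathbf U\in\mathcal U$. Define the *loss*

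$$g_n(\mathcal U):=n\mathrm C-\mathrm I_{\mathcal U}(\mathbf U;\mathbf Y^n).$$

It is nonnegative and nondecreasing in $n$, because each output adds at most $\mathrm C$ to the mutual information. Let

$$\mathcal G_n:=\{\mathbf u:\Pr(\mathcal E_n|\mathbf U=\mathbf u)\le1/2\},\qquad g_n:=g_n(\mathcal G_n).$$

Note that $\Pr(\mathcal G_n)\ge1-2\bar e_n\to1$.

*Lemma 3.1:* (Splitting the Backoff). Uniformly over $\mathcal U\subset\mathcal G_n$,

$$g_n(\mathcal U)+\mathrm I_{\mathcal U}(\mathbf U;\mathbf Y^n|M_n)\le b_n+\log\frac1{\Pr(\mathcal U)}+o(b_n).\tag{11}$$

If also $\Pr(\mathcal U)\ge1/2$, then

$$|g_n(\mathcal U)-g_n|\le\Pr(\mathcal U^c\,|\,\mathcal G_n)\,b_n+o(b_n).\tag{12}$$

*Proof:* See Appendix B. ∎

By (11), $\theta:=\limsup_ng_n/b_n$ lies in $[0,1]$. From now on, $n$ tends to infinity along a subsequence on which $g_n/b_n\to\theta$.

Fix $\gamma\in(0,1)$, a constant $A>0$ and a positive integer $h$. Put

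$$\beta:=1+\gamma-\theta,\quad w:=\lceil Ab_n/h\rceil,\quad T:=hw,\quad N:=\lfloor\gamma n/w\rfloor,\quad s_j:=n+jw.$$

Thus $T\sim Ab_n$, and $N$ has order $1/\epsilon_n$. For $1\le j\le N$, we call $(s_{j-1},s_j]$ *block* $j$. Let $\mathcal U:=\mathcal G_n\cap\mathcal G_{s_N}$ and $\mathcal U_j:=\mathcal U\cap\mathcal G_{s_j}$. The probabilities of these sets tend to one uniformly in $j$.

From (12), the definition of $\theta$, and the inequality $(1+\gamma)^{1-\tau}\le1+(1-\tau)\gamma$, we get

$$g_{s_N}(\mathcal U)-g_n(\mathcal U)\le\theta(b_{s_N}-b_n)+o(b_n)\le(\theta(1-\tau)+o(1))\,\epsilon_nNw.\tag{13}$$

Next, $g_{s_j}(\mathcal U_j)\ge g_n(\mathcal U_j)=(\theta+o(1))b_n$ by (12), and $b_{s_j}\le(1+\gamma+o(1))b_n$. Hence (11) gives, uniformly in $0\le j\le N$,

$$\mathrm I_{\mathcal U_j}(\mathbf U;\mathbf Y^{s_j}|M_{s_j})\le(\beta+o(1))b_n.\tag{14}$$

For the second step, fix $V\ll W$ with $\Delta:=\mathrm C-\mathrm C(V)>0$ and a constant $d>0$. Let

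$$\delta:=d\epsilon_n,\qquad\delta_v:=\delta\,(1-v/h)^+.$$

Let $\mathrm P_j$ be the law of $(\mathbf U,\mathbf Y^{s_j})$ when the first $n$ symbols pass through $W$ and, for $1\le i\le j$, block $i$ passes through $(1-\delta_{j-i})W+\delta_{j-i}V$. Only the last $T$ channel uses can be affected.

*Lemma 3.2:* (Delayed Outputs). If $d(\Delta-\beta/A)>\theta(1-\tau)$, then

$$\liminf_{n}\frac1N\sum_{j=0}^{N-1}\mathrm P_j(\mathcal E_{s_j})>0.$$

*Proof:* We delay a few outputs and supply inferior substitutes in the meantime. If decoding still succeeds, the delayed outputs are nearly useless when they arrive. This will be incompatible with the small loss in (13).

For $n<t\le s_N$, draw i.i.d. delays $J_t$, independent of everything else, with $\Pr(J_t=v)=\delta/h$ for $v=1,\dots,h$ and $\Pr(J_t=0)=1-\delta$. Let $Y'_t$ be an output of $V$ with input $X_t$. All the $Y_t$ and $Y_t'$ are conditionally independent given $\mathbf U$.

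The observation $O_j$ consists of all the delays, the vector $\mathbf Y^n$, and the following outputs for each $t$ in a block $i\le j$:

- $Y_t$, if $i+J_t\le j$;
- $Y'_t$, if $J_t>0$.

From $O_j$, form the sequence of length $s_j$ that uses $Y_t$ where it is available and $Y'_t$ elsewhere. Its joint law with $\mathbf U$ is $\mathrm P_j$. Let $\mathcal F_j$ be the event that $\varphi_{s_j}$ errs on this sequence, and let $p_j:=\Pr(\mathcal F_j)=\mathrm P_j(\mathcal E_{s_j})$.

Fix $0\le j<N$. In passing from $O_j$ to $O_{j+1}$, we add one output for each time in block $j+1$. We also add the late outputs $\mathbf Y_L$, where $L$ consists of the times $t$ in blocks $i\le j$ with $i+J_t=j+1$. Therefore

$$\mathrm I_{\mathcal U}(\mathbf U;O_{j+1})-\mathrm I_{\mathcal U}(\mathbf U;O_j)\le w(\mathrm C-\delta\Delta)+\mathrm I_{\mathcal U}(\mathbf U;\mathbf Y_L|O_j).\tag{15}$$

The mean and the variance of $|L|$ are at most $\delta w$, and $\delta w\to\infty$. Write $M:=M_{s_j}$. Conditioning on the indicator of $\mathcal U_j$ changes the last term of (15) by at most $\log2$, and the set $\mathcal U\setminus\mathcal U_j$ contributes at most $o(1)\,\mathrm C\,\mathrm E|L|$. Thus

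$$\mathrm I_{\mathcal U}(\mathbf U;\mathbf Y_L|O_j)\le\mathrm I_{\mathcal U_j}(M;\mathbf Y_L|O_j)+\mathrm I_{\mathcal U_j}(\mathbf U;\mathbf Y_L|O_j,M)+o(\delta w).\tag{16}$$

Outside $\mathcal F_j$, the prefix $M$ is a function of $O_j$. Conditioning on the indicator of $\mathcal F_j$ gives

$$\begin{aligned}\mathrm I_{\mathcal U_j}(M;\mathbf Y_L|O_j)&\le\log2+\mathrm E_{\mathcal U_j}\big[|L|\,\mathbf 1_{\mathcal F_j}\big]\log|\mathcal Y|\\&\le\log2+\big(2p_j\delta w+\sqrt{\delta w}\big)\log|\mathcal Y|,\end{aligned}\tag{17}$$

where we used $\Pr(\mathcal U_j)\ge1/2$ and $\mathrm E(|L|-\delta w)^+\le\sqrt{\delta w}$.

To bound the second term of (16), define $\Phi(S):=\mathrm I_{\mathcal U_j}(\mathbf U;\mathbf Y_S|M)$ for each deterministic set $S\subset[1,s_j]$. Now take the random set

$$S:=[1,n]\cup\{t\in(n,s_j]:J_t=0\},$$

and put $\partial_t:=\Phi(S\cup\{t\})-\Phi(S\setminus\{t\})\ge0$ for $n<t\le s_j$. Since the outputs are conditionally independent given $\mathbf U$, the information that $Y_t$ carries about $\mathbf U$ can only decrease when we condition on more outputs. Together with the chain rule, this implies both

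$$\mathrm I_{\mathcal U_j}(\mathbf U;\mathbf Y_L|O_j,M)\le\mathrm E\sum_{t\in L}\partial_t\qquad\text{and}\qquad\sum_{t\in S,\,t>n}\partial_t\le\Phi(S)\le\Phi([1,s_j]).$$

The variable $\partial_t$ is independent of $J_t$, while $\Pr(t\in L)\le\delta/h$ and $\Pr(t\in S)=1-\delta$. Hence, by (14),

$$\mathrm I_{\mathcal U_j}(\mathbf U;\mathbf Y_L|O_j,M)\le\frac{\delta}{h(1-\delta)}\,\Phi([1,s_j])\le\delta w\Big(\frac\beta A+o(1)\Big).\tag{18}$$

We now sum (15) over $j$. At the start, $\mathrm I_{\mathcal U}(\mathbf U;O_0)=\mathrm I_{\mathcal U}(\mathbf U;\mathbf Y^n)$. At the end, the expected number of outputs $Y_t$ still missing is at most $\delta T$, so

$$\mathrm I_{\mathcal U}(\mathbf U;\mathbf Y^{s_N})\le\mathrm I_{\mathcal U}(\mathbf U;O_N)+\mathrm C\delta T,$$

and $\delta T=o(\delta Nw)$. With $\bar p:=N^{-1}\sum_{j<N}p_j$, equations (15)–(18) yield

$$g_{s_N}(\mathcal U)-g_n(\mathcal U)\ge\delta Nw\Big(\Delta-\frac\beta A-2\bar p\log|\mathcal Y|-o(1)\Big).$$

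Comparing this with (13), we conclude that

$$2d\,\bar p\log|\mathcal Y|\ge d(\Delta-\beta/A)-\theta(1-\tau)-o(1).\qquad∎$$

The third step uses the usual change of measure. For the almost sure result, we combine it with the second-moment argument familiar from the detection of a signal at an unknown location.

*Lemma 3.3:* (Change of Measure). For $0\le j<N$, let $\tilde{\mathrm P}_j$ be a law of $(\mathbf U,\mathbf Y^{s_j})$ obtained by replacing $W$, at the times in $(s_j-T,s_j]$, with channels $V_t\ll W$ that may depend on the past outputs. Let $Z_j$ be its likelihood ratio with respect to the true law, and let $K:=\exp(\kappa n\epsilon_n^3)$ for some $\kappa>0$. Suppose that

$$\liminf_n\frac1N\sum_j\tilde{\mathrm P}_j(\mathcal E_{s_j})>0\qquad\text{and}\qquad\max_j\tilde{\mathrm P}_j(Z_j>K)\to0.\tag{19}$$

Then the following hold.

1) $\limsup_{m\to\infty}(m\epsilon_m^3)^{-1}\log\bar e_m\ge-\kappa$.
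2) If $\epsilon_nK\to0$, then infinitely many errors occur with positive probability.

*Proof:* Let $Z'_j:=Z_j\mathbf 1\{Z_j\le K\}$. By (19), there is a $c>0$ such that, under the true law and for large $n$,

$$\frac1N\sum_j\mathrm E\big[Z'_j\mathbf 1_{\mathcal E_{s_j}}\big]\ge c.\tag{20}$$

Hence $\bar e_{s_j}\ge c/K$ for some $j$. Since $\tau\le1/3$, we have $s_j\epsilon_{s_j}^3\ge(1-o(1))n\epsilon_n^3$, and item 1) follows.

Next, $\mathrm E[Z'_j|\mathbf U,\mathbf Y^{s_j-T}]\le1$. The differences $Z'_j-\mathrm E[Z'_j|\mathbf U,\mathbf Y^{s_j-T}]$ have second moments at most $K$, and two of them are orthogonal when their indices differ by at least $h$. Their average therefore has second moment at most $2hK/N$. From (20),

$$c\le\Pr\Big(\bigcup_{m\ge n}\mathcal E_m\Big)+\sqrt{2hK/N}.$$

Since $N$ has order $1/\epsilon_n$, letting $n\to\infty$ proves item 2). ∎

To finish, choose

$$A=\frac{3\beta}\Delta,\qquad d=\frac{3(\theta+\gamma)(1-\tau)}{2\Delta},\qquad h\ge\frac3\gamma,\qquad\tilde{\mathrm P}_j=\mathrm P_j.$$

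Then $d(\Delta-\beta/A)=(\theta+\gamma)(1-\tau)$, so Lemma 3.2 gives the first condition in (19).

Under $\mathrm P_j$ and given $\mathbf U$, the variable $\log Z_j$ is a sum of at most $T$ independent terms of size $O(\delta)$. Its variance is thus $O(n\epsilon_n^3)$. A term with mixing weight $\delta_v$ has mean at most $\frac12\delta_v^2\chi^2(V)+O(\delta^3)$. Since $\sum_{v=0}^{h-1}(1-v/h)^2\le h/3+1$, the mean of $\log Z_j$ is at most

$$\tfrac16(1+\gamma+o(1))\,\chi^2(V)\,d^2A\,n\epsilon_n^3.$$

The inequality $x^2y\le\frac4{27}(x+y)^3$ for $x,y\ge0$ gives

$$d^2A=\frac{27}4(\theta+\gamma)^2\beta\,\frac{(1-\tau)^2}{\Delta^3}\le(1+2\gamma)^3\frac{(1-\tau)^2}{\Delta^3}.$$

By Chebyshev's inequality, the second condition in (19) holds with

$$\kappa=(1+2\gamma)^4(1-\tau)^2\frac{\chi^2(V)}{6\Delta^3}.\tag{21}$$

We apply item 1) of Lemma 3.3, let $\gamma\to0$, and optimize over $V$. Together with Lemma 2.2, this proves (5).

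### C. Proofs of Corollary 2.1 and Theorem 2.3

Given any $c_n\to\infty$, choose integers $n_j$ such that $n_{j+1}\ge2n_j$ and $c_n\ge j^2$ for all $n\ge n_j$. Set $\omega_n:=j$ on $[n_j,n_{j+1})$. Then $\omega_n=o(c_n)$, and $\epsilon'_n:=(\omega_n/n)^{1/3}$ is admissible with index $1/3$.

For the first claim of the corollary, take $c_n=n\epsilon_n^3$ and apply Theorem 2.1 to $\{\epsilon'_n\}$. For the second, suppose that $\bar e_n\to0$ and take $c_n=\log(1/\bar e_n)$. The code has gap $\{\epsilon'_n\}$, yet $\omega_n^{-1}\log\bar e_n\to-\infty$. This contradicts Theorem 2.2.

In Theorem 2.3, the sequence is admissible with $\tau=1/3$, and $n\epsilon_n^3=a^3\log n$. For item 1), pick $a'<a$ with $\frac49\kappa_1a'^3>\frac13$ and take the code of Theorem 2.1 for $a'$. Then $\sum_j\bar e_{j^3}<\infty$, so almost surely only finitely many of the decoders $\varphi_{j^3}$ err. Use $\varphi_{j^3}$ at all times $j^3\le n<(j+1)^3$. This adds $O(n^{2/3})=o(b_n)$ to the backoff, so the resulting code has gap $\{\epsilon_n\}$.

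For item 2), the probability of infinitely many errors is at least $\limsup\bar e_n$, so we may assume $\bar e_n\to0$. Since $\frac49\kappa_2a^3<\frac13$, we can choose $\gamma$ and $V$ so that (21) satisfies $\kappa a^3<1/3$. Then $\epsilon_nK=\epsilon_nn^{\kappa a^3}\to0$, and item 2) of Lemma 3.3 applies.

### D. Proof of Theorem 2.4

Item 2) is proved in Appendix C. Here we prove item 1).

Section III-A used only that the functions $F_t$ are independent, and that the values of each $F_t$ are pairwise independent with law $P$. On the erasure channel $P$ is uniform, so uniformly random affine functions suffice. Their constant terms can be removed, since the receiver can add them back. This proves the direct statements for linear codes.

For the converses, consider a linear code and again assume $\bar e_n\to0$. Let $\mathcal V_t$ be the span of the linear forms received unerased up to time $t$. Let $\mathcal M_t$ be the span of the forms $U_1,\dots,U_{k_t}$. Given an erasure pattern with $\mathcal M_t\not\subset\mathcal V_t$, every decoder errs with probability at least $1/2$. Hence

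$$\Pr(\mathcal M_t\not\subset\mathcal V_t)\le2\bar e_t\to0.\tag{22}$$

We apply the first two steps of Section III-B to the decoders that solve the received equations. These are correct for every message whenever $\mathcal M_t\subset\mathcal V_t$. For them, $\mathcal G_t$ contains all messages once $t$ is large, so (14) holds without conditioning on $\mathcal U_j$.

Let $V$ always erase, so that $\Delta=\mathrm C$, and choose

$$A=\frac\beta{\gamma\mathrm C},\qquad d=\frac{(\theta+\gamma)(1-\tau)}{(1-\gamma)\mathrm C},\qquad h\ge\frac{A\mathrm C}\gamma.$$

By Lemma 3.2, the average over $j$ of $\mathrm P_j(\mathcal M_{s_j}\not\subset\mathcal V_{s_j})$ is bounded away from zero.

We localize this failure. For $i\ge1$, let

$$\mathcal H_i:=\{\mathcal M_{s_i}\not\subset\mathcal M_{s_{i-1}}+\mathcal V_{s_i}\},$$

and put $j_0:=(j-h)^+$. If $\mathcal M_{s_j}\not\subset\mathcal V_{s_j}$, then either $\mathcal M_{s_{j_0}}\not\subset\mathcal V_{s_{j_0}}$, or $\mathcal H_i$ occurs for some $j_0<i\le j$. The first alternative has $\mathrm P_j$-probability $o(1)$ by (22), since $\mathrm P_j$ uses $W$ up to time $s_{j_0}$.

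The event $\mathcal H_i$ is increasing in the erasures up to time $s_i$. At each of these times, $\mathrm P_i$ erases with at least the probability that $\mathrm P_j$ does. Thus $\mathrm P_j(\mathcal H_i)\le\mathrm P_i(\mathcal H_i)$. Each $i$ serves at most $h$ values of $j$, and so

$$\liminf_n\frac1N\sum_{i=1}^{N-1}\mathrm P_i(\mathcal H_i)>0.\tag{23}$$

Fix $i\ge1$. Call time $t$ *innovative* if the form sent at time $t$ lies outside $\mathcal M_{s_{i-1}}+\mathcal V_{t-1}$. Let $\tilde{\mathrm P}_i$ use the channel of $\mathrm P_i$ at innovative times and $W$ at all other times, and let $\tilde{\mathrm P}_0$ be the true law.

The process $\{\mathcal M_{s_{i-1}}+\mathcal V_t\}_t$ has the same law under $\tilde{\mathrm P}_i$ as under $\mathrm P_i$, because it can change only at innovative times. The erasure pattern remains independent of $\mathbf U$. For the original decoders, therefore,

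$$\tilde{\mathrm P}_i(\mathcal E_{s_i})\ge\tfrac12\mathrm P_i(\mathcal H_i),$$

and (23) gives the first condition in (19).

To bound the likelihood ratio, let $\rho:=\dim(\mathcal M_{s_{i-1}}+\mathcal V_{s_i})-\dim\mathcal M_{s_{i-1}}$. Under the true law, (14) and the choice of $h$ give

$$\mathrm E\rho\,\log q=\mathrm I(\mathbf U;\mathbf Y^{s_i}|M_{s_{i-1}})\le(\beta+o(1))b_n+w\mathrm C\le(\beta+\gamma+o(1))b_n.$$

One erasure changes $\rho$ by at most one, so $\mathrm{Var}\,\rho=O(n)=o(b_n^2)$ by the Efron–Stein inequality. Hence $\rho\log q\le(\beta+\gamma+o(1))b_n$ with probability tending to one, uniformly in $i$. The same holds under $\mathrm P_i$, which erases more, and therefore under $\tilde{\mathrm P}_i$.

Let $\nu$ be the number of innovative times in $(s_i-T,s_i]$. Each raises the dimension with conditional probability at least $(1-p)(1-\delta)$. The associated martingale has variance at most $T$. Thus, with $\tilde{\mathrm P}_i$-probability tending to one, $\rho\ge(1-p)(1-\delta)\nu-o(b_n)$, and so

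$$\nu\le(\beta+\gamma+o(1))\,b_n/\mathrm C.$$

Only these $\nu$ times contribute to $\log Z_i$. By (6), each contribution has conditional mean at most $(1+o(1))\delta^2\mathrm C^2/(2\sigma^2)$. The martingale part of $\log Z_i$ has variance $O(\delta^2T)=O(n\epsilon_n^3)$. With probability tending to one, therefore,

$$\frac{\log Z_i}{n\epsilon_n^3}\le\frac{(\beta+\gamma)(\theta+\gamma)^2(1-\tau)^2}{2(1-\gamma)^2\sigma^2\mathrm C}+o(1)\le\frac{(1+3\gamma)^3}{(1-\gamma)^2}(1-\tau)^2\kappa_1+o(1).$$

Taking $\gamma$ small, we see that Lemma 3.3 applies with any $\kappa>(1-\tau)^2\kappa_1$. Its two conclusions give Theorem 2.2 and item 2) of Theorem 2.3 for linear codes, with $\kappa_1$ in place of $\kappa_2$.

## APPENDIX A
### PROOFS OF LEMMAS 2.1 AND 2.2

Under (2), the function $x\mapsto\epsilon_{\lfloor x\rfloor}$ is regularly varying with index $-\tau>-1$. Items 1) and 2) of Lemma 2.1 are then the uniform convergence theorem and Karamata's theorem [12, Secs. 1.5 and 1.9]. For item 3), fix $\gamma\in(0,1)$. By item 1), $\epsilon_t\ge(1-\gamma)\epsilon_n$ for all $\gamma n\le t\le n$ once $n$ is large. Such $t$ make up at least a fraction $1-\gamma$ of every interval $[j,n]$. Letting $\gamma\to0$ proves the claim.

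For Lemma 2.2, let $Q$ be the capacity-achieving output distribution. Recall that $\mathrm D(W(\cdot|x)\|Q)\le\mathrm C$ for all $x$, with equality on the support of any capacity-achieving input distribution. Let $V_0(\cdot|x)$ be $Q$ conditioned on the support of $W(\cdot|x)$. Then

$$\mathrm D(W(\cdot|x)\|Q)=\mathrm D(W(\cdot|x)\|V_0(\cdot|x))+\mathrm D(V_0(\cdot|x)\|Q).$$

Put $V:=(W+V_0)/2$, so that $V\ll W$. By convexity, every $P$ satisfies

$$\mathrm I(P;V)\le\tfrac12\mathrm I(P;W)+\tfrac12\mathrm D(V_0\|Q|P)\le\tfrac12\mathrm I(P;W)+\tfrac12\big(\mathrm C-\mathrm D(W\|V_0|P)\big).$$

Suppose that $\mathrm I(P;V)\ge\mathrm C$. Then $P$ achieves the capacity of $W$, and $W=V_0$ on the support of $P$. It follows that $i(X,Y)=\mathrm C$ almost surely, contradicting $\sigma^2(W)>0$. Since the maximum over $P$ is attained, $\mathrm C(V)<\mathrm C$.

## APPENDIX B
### PROOF OF LEMMA 3.1

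We use the blowing-up method of Ahlswede, Gács and Körner [13], in the form given by Marton [14]. If a set has probability at least $1/2$ under a product measure on $\mathcal Y^n$, then the points at Hamming distance greater than $z$ from it have probability at most

$$\exp\Big\{-\frac2n\Big(z-\sqrt{(n/2)\log2}\Big)^2\Big\},\qquad z\ge\sqrt{(n/2)\log2}.$$

For $z=\lceil\sqrt{n\log n}\rceil$ and large $n$, this is at most $1/n$.

Thus, for every message in $\mathcal G_n$, the output lies within distance $z$ of the correct decoding region with probability at least $1-1/n$. At most $(n|\mathcal Y|)^z$ decoding regions lie within distance $z$ of a given output. Fano's inequality for lists gives, for every $\mathcal U\subset\mathcal G_n$,

$$\mathrm H_{\mathcal U}(M_n|\mathbf Y^n)\le\log2+z\log(n|\mathcal Y|)+\frac{k_n\log q}n=o(n^{2/3})=o(b_n).$$

Given $\mathcal U$, each value of $M_n$ has probability at most $q^{-k_n}/\Pr(\mathcal U)$. Hence $\mathrm H_{\mathcal U}(M_n)\ge n\mathrm C-b_n+\log\Pr(\mathcal U)$. The left side of (11) equals $n\mathrm C-\mathrm I_{\mathcal U}(M_n;\mathbf Y^n)$, so (11) follows.

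For (12), let $\pi:=\Pr(\mathcal U^c|\mathcal G_n)$, which we may assume is positive. The indicator of $\mathcal U$ carries at most $\log2$ nats, so

$$\big|g_n-(1-\pi)g_n(\mathcal U)-\pi g_n(\mathcal G_n\setminus\mathcal U)\big|\le\log2.$$

By (11), both $g_n(\mathcal U)$ and $g_n(\mathcal G_n\setminus\mathcal U)$ lie between $0$ and $b_n+\log(2/\pi)+o(b_n)$. Since $\pi\log(2/\pi)$ is bounded, (12) follows.

## APPENDIX C
### PROOF OF ITEM 2) OF THEOREM 2.4

We regard each input symbol as $r$ bits, one in each of $r$ lanes, and interleave a tree code by giving the lanes different offsets. We keep $\mu_t$ and $\eta_n$ from Section III-A.

Let $c:=1-\gamma$ and let $\psi(z):=(2/c)(1-z/c)$ on $[0,c]$. This density has mean $c/3$, and $\int\psi^2=4/(3c)$. For $1\le i\le r$, let $z_i\in[0,c]$ be its $(i-1)/r$ quantile. The mean $\bar z$ of the $z_i$ is at most $c/3$. Define

$$B_v:=(1-\tau)\sum_{t\le v}\epsilon_t,\qquad t_i(v):=\Big\lfloor v-\frac{z_iB_v}{\mathrm C}\Big\rfloor,\qquad m_v:=\Big\lfloor\frac{v\mathrm C-(\bar z+\frac23)B_v}{\log q}\Big\rfloor.$$

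Each $t_i$ has increments $0$ or $1$, and $m_v$ is nondecreasing. The bit in lane $i$ at time $t\in(t_i(v-1),t_i(v)]$ is said to have *level* $v$. We let it be a uniformly random function of $\mathbf U^{m_v}$, drawn independently for each bit.

By time $n$, all bits of level at most $n$ have been sent. The decoder picks a word of length $m_n$ that agrees with the unerased ones among them, and outputs its first $k_n$ digits. If $s$ is the least $v$ with $m_v\ge k_n$, then as in (7),

$$n-s+1=\big(\tfrac13-\bar z+o(1)\big)\frac{b_n}{\mathrm C}\ge\frac{\gamma b_n}{4\mathrm C}$$

for large $n$.

Fix $j\le s$ and put $l:=n-j+1$. Let $\alpha_t\in[0,1]$ be the fraction of the bits sent at time $t$ whose levels lie in $[j,n]$. Let $i_t$ equal $\log q$ if symbol $t$ is received and $0$ otherwise. Given the erasures, a word whose first wrong digit lies in $(m_{j-1},m_j]$ agrees with the received bits with probability $\exp\{-\sum_t\alpha_ti_t\}$. Moreover,

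$$\mathrm C\sum_t\alpha_t=(m_n-m_{j-1})\log q+\sum_{t=j}^n\mu_t+O(1).$$

As in Section III-A, there is a $\mu'=(1-o(1))\mu_n$ such that these words contribute at most

$$e^{-\eta_n}+\Pr\Big\{\sum_t\alpha_t(i_t-\mathrm C)\le-\mu'l\Big\}\tag{24}$$

to the expected error probability.

We claim that if $r$ is large in terms of $\gamma$, then for all large $n$ and all $j\le s$,

$$\sum_t\alpha_t^2\le\frac{l^2}{\ell^*},\qquad\text{where}\quad\ell^*:=\frac34(1-2\gamma)\frac{b_n}{\mathrm C}.\tag{25}$$

If $l\ge b_n/\mathrm C$, this follows from $\sum_t\alpha_t^2\le\sum_t\alpha_t\le l$.

Otherwise $x:=l\mathrm C/b_n$ lies in $[\gamma/4,1]$. Measure time backward from $n$ in units of $b_n/\mathrm C$. The relevant bits of lane $i$ then occupy $[z_i,z_i+x]$, up to a uniform $o(1)$ at each end. The average of the indicators of these intervals is within $2/r$ of the convolution $\mathbf 1_{[0,x]}*\psi$. Both functions take values in $[0,1]$ and vanish outside $[0,2]$. Young's inequality gives $\int(\mathbf 1_{[0,x]}*\psi)^2\le x^2\int\psi^2$, and so

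$$\sum_t\alpha_t^2\le\frac{b_n}{\mathrm C}\Big(\frac{4x^2}{3(1-\gamma)}+\frac8r+o(1)\Big).$$

Since $x\ge\gamma/4$, this proves (25) for $r\ge r_0(\gamma)$.

Now apply the Chernoff bound with $\lambda=\mu'\ell^*/(\sigma^2l)$, which is $O(\epsilon_n)$ uniformly in $j$. By (25), the probability in (24) is at most

$$\exp\Big\{-(1+o(1))\frac{\mu_n^2\ell^*}{2\sigma^2}\Big\}=\exp\Big\{-(1+o(1))\,\tfrac94(1-2\gamma)(1-\tau)^2\kappa_1\,n\epsilon_n^3\Big\}.$$

Summing over $j$ costs a factor $n$. By Markov's inequality and the Borel–Cantelli lemma, a single realization of the code meets the resulting bound within a further factor $n^2$ for all large $n$. Because $\tau<1/3$, we have $\log n=o(n\epsilon_n^3)$, so these factors do not affect the exponent. This completes the proof.

## REFERENCES

[1] Y. Altuğ and A. B. Wagner, "Moderate deviations in channel coding," arXiv:1208.1924, 2012.

[2] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," in *Trans. Third Prague Conf. Information Theory*, 1962.

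[3] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[4] Y. Polyanskiy and S. Verdú, "Channel dispersion and moderate deviations limits for memoryless channels," in *Proc. Allerton Conf.*, 2010.

[5] R. C. Yavas, V. Kostina, and M. Effros, "Third-order analysis of channel coding in the small-to-moderate deviations regime," arXiv:2203.01418, 2022.

[6] G. D. Forney, Jr., "Convolutional codes II. Maximum-likelihood decoding," *Inform. Control*, vol. 25, 1974.

[7] M. S. Pinsker, "Bounds of the probability and of the number of correctable errors for nonblock codes," *Probl. Peredachi Inf.*, vol. 3, 1967.

[8] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138, 2006.

[9] S.-H. Lee, V. Y. F. Tan, and A. Khisti, "Streaming data transmission in the moderate deviations and central limit regimes," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

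[10] S.-H. Lee, V. Y. F. Tan, and A. Khisti, "Exact moderate deviation asymptotics in streaming data transmission," arXiv:1604.06848, 2016.

[11] L. R. Varshney, S. K. Mitter, and V. K. Goyal, "Channels that die," in *Proc. Allerton Conf.*, 2009.

[12] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge Univ. Press, 1987.

[13] R. Ahlswede, P. Gács, and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, 1976.

[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.
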